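\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\bm 1}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Optimal placement of inertia and primary control against the worst fault location: an exact solution for linearized lossless grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inertia and primary control are limited resources in power grids with much renewable generation. Their optimal placement is usually sought with local numerical methods, under proportionality assumptions, or perturbatively about a homogeneous grid. Here we solve the worst-case placement problem exactly, on any connected network and for any degree of heterogeneity. We use the linearized lossless swing equations and a quadratic performance measure. A power loss of fixed size may occur at any bus, and a fixed total of primary control may be distributed freely over all buses. We obtain the smallest achievable worst-case disturbance in closed form. It is attained by a unique placement, and there is no other stable local minimum. No stable, stabilizing linear controller with the same total peak gain does better, even with memory and communication. On $N$ buses, a Newton algorithm reaches relative accuracy $\epsilon$ in $\mathcal O(\sqrt N\ln(N/\epsilon))$ iterations, whatever the grid parameters. When the weights in the measure are fixed and primary control is placed optimally, the location of inertia matters only through the penalty on the rate of change of frequency. If that penalty is uniform and positive, homogeneous inertia is the unique global optimum. For the inertia-weighted frequency measure, we also bound from below the damping that the optimum gives to each slow mode.
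\end{abstract}

\section{Introduction}

Converter-interfaced generation is replacing synchronous machines in many transmission grids~\cite{ulbig}. Inertia and primary control, which these machines supplied wherever they happened to stand, are becoming resources that an operator buys in limited amounts and can put where they help most. This raises two questions: (i) how well can given totals of inertia and primary control protect a grid against its worst fault, and (ii) which placement achieves this?

Placement problems have been formulated with eigenvalue criteria~\cite{borsche} and with $\mathcal H_2$ norms~\cite{poolla,poolla2,jouini}. They are in general nonconvex, and recent work still treats them by successive convexification from several starting points~\cite{lyu}. Closed expressions for the cost are known when damping is proportional to inertia~\cite{paganini} or to the strength of the disturbances~\cite{poolla,wang}, and for the special measure of primary control effort~\cite{poolla}. Poolla, Bolognani and D\"orfler~\cite{poolla} also posed a worst-case problem, in which inertia is placed at fixed damping. They reduced it to a simple allocation rule for the control effort measure, and observed that its solution tends to make the cost independent of the fault location.

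Pagnier and Jacquod~\cite{pj} let inertia and primary control vary independently, to first order about a homogeneous grid. They minimized weighted averages over fault locations, with weights chosen among others to target the strongest faults. From this and from numerical results on the European grid, they concluded that inertia should be spread evenly and that primary control belongs on the slow network modes. A first-order expansion gives a direction of improvement. It does not say how large the achievable improvement is, where the optimum lies, or whether these conclusions hold far from homogeneity.

In this article we minimize the impact of the strongest fault directly, and answer (i) and (ii) without a small parameter. The dynamics is linearized and lossless, faults of equal size may occur at every bus, and only the totals of the resources are constrained. Theorem~\ref{thm:control} shows that the optimal worst-case value is
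\[
\frac{\tr(\bm Q\bm L^\dagger)+\tr(\bm S\bm M^{-1})}{2\,\cD}\,.
\]
Here $\bm L$ is the network Laplacian, $\bm M$ the inertia matrix and $\cD$ the total primary control, while $\bm Q$ and $\bm S$ weight frequency differences and the rate of change of frequency (RoCoF). The optimal placement is unique, and dynamic or wide-area linear control with the same total peak gain cannot improve on it. Theorem~\ref{thm:joint} solves the combined problem for inertia and primary control with fixed weights and diagonal $\bm S$. Theorem~\ref{thm:algo} gives an algorithm whose iteration bound depends only on the number of buses and on the accuracy. Theorem~\ref{thm:slow} relates the optimum to the slow modes, for the measure of~\cite{pj}. The weighted-average problem is a different one and is not solved here.

The proofs rest on two identities. The first is a sum rule over fault locations. For static damping it appears in the proof of \cite[Theorem~2]{poolla}, where it is used to bound the $\mathcal H_2$ norm. We extend it to dynamic controllers by a contour integration in the manner of Bode~\cite{bode}. The second identity, which we have not seen elsewhere, states that the vector of all fault impacts is a strictly decreasing function of the vector of damping parameters, in the sense of monotone operators. Together they turn the minimization into a monotone equilibrium problem, with the sum rule in the role of Walras' law. We can then adapt the fixed-point argument for market equilibria~\cite{gale}, the descent argument for monotone games~\cite{hs} and path following for monotone operators~\cite{nn}. The optimum resembles the fully stressed damper designs that Levy and Lavan proposed for buildings and tested numerically~\cite{levy,lavan}. Losslessness and reciprocity were used by Pates~\cite{pates} to find simple optimal controllers in problems without a placement budget.

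Section~\ref{sec:model} defines the dynamics and the performance measure. Section~\ref{sec:identities} derives the two identities, and Section~\ref{sec:optimal} uses them to find the optimal placements. Section~\ref{sec:example} works out a two-area grid. Conclusions are in Section~\ref{sec:conclusion}, and the two longer proofs are in the Appendix.

\section{Inhomogeneous grids}\label{sec:model}

\subsection{Swing dynamics}

We consider $N\ge2$ buses, passive buses having been removed by Kron reduction. The linearized swing equations are
\begin{equation}\label{eq:swing}
\bm M\dot{\bm\omega}+\bm D\bm\omega=\bm{\delta P}-\bm L\,\bm{\delta\theta}\,,\qquad \bm\omega=\bm{\delta}\dot{\bm\theta}\,,
\end{equation}
with inertia $\bm M=\diag(\bm m)$ and primary control (damping) $\bm D=\diag(\bm d)$. We write $\one$ for the vector of ones, $\bm e_b$ for the unit vectors, $\bm I$ for the identity, $^*$ for the conjugate transpose and $\bm L^\dagger$ for the pseudoinverse of $\bm L$.

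\begin{assumption}[Connected lossless grid]\label{ass:grid}
The matrix $\bm L$ is real, symmetric and positive semidefinite, with kernel spanned by $\one$. All $m_i$ are positive.
\end{assumption}

A \emph{placement} is a nonzero vector $\bm d$ with $d_i\ge0$. We call it \emph{positive} if all $d_i>0$, and \emph{stable} if \eqref{eq:swing} is asymptotically stable modulo uniform angle shifts.

For comparison we also allow $\bm D$ to be replaced by a transfer matrix $\bm G(s)$, not necessarily diagonal, symmetric or passive. The response of frequency to power is then
\begin{equation}\label{eq:T}
\bm T(s)=\bm Z(s)^{-1},\qquad \bm Z(s)=s\bm M+\bm G(s)+\bm L/s\,.
\end{equation}
We call $\bm G$ \emph{admissible} if it is stable and stabilizing in the following sense. It is holomorphic and bounded on a half-plane $\re s>-s_0$ with $s_0>0$, it is real for real $s$, and $\bm T$ extends holomorphically to a neighborhood of $\re s\ge0$. This allows for turbine lags, filters, delays and communication between buses.

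\subsection{Performance measure}

A fault at bus $b$ is a unit step of power, $\bm{\delta P}(t)=\pm\bm e_b$ for $t>0$, applied to the grid at rest. We measure its impact by
\begin{equation}\label{eq:Mb}
\cM_b=\int_0^\infty\big(\bm\omega^\top\bm Q\,\bm\omega+\dot{\bm\omega}^\top\bm S\,\dot{\bm\omega}\big)\,\dd t\ \in[0,\infty]\,.
\end{equation}
A fault of size $\delta P$ has impact $\delta P^2\cM_b$.

\begin{assumption}[Weights]\label{ass:weights}
The matrices $\bm Q$ and $\bm S$ are real, symmetric and positive semidefinite, and do not depend on $\bm d$ or $\bm G$. The kernel of $\bm Q$ is spanned by $\one$.
\end{assumption}

Assumptions~\ref{ass:grid} and~\ref{ass:weights} hold throughout. The inertia-weighted measure of~\cite{pj} is the case
\begin{equation}\label{eq:QM}
\bm Q=\bm M-\bm m\bm m^\top/\cI\,,\quad \bm S=0\,,\qquad \cI\equiv\textstyle\sum_im_i\,.
\end{equation}
The frequency response to a step is the angle response to an impulse. Hence \eqref{eq:Mb} also covers the $\mathcal H_2$ coherency measure of~\cite{poolla}, with white noise acting at bus $b$.

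Our objective is the worst-case vulnerability
\begin{equation}\label{eq:W}
\cW=\max_b\cM_b\,.
\end{equation}
It is the maximum of the averages $\sum_b\eta_b\cM_b$ of~\cite{pj} over all fault probabilities $\eta_b$. By convexity of the impact in $\bm{\delta P}$, it is also the largest impact of any step with $\sum_i|\delta P_i|\le1$.

For matrix- or vector-valued functions of a real frequency $\nu$ we use the real scalar product
\[
\langle\bm X,\bm X'\rangle=\frac1{2\pi}\int_{-\infty}^\infty\re\tr(\bm X^*\bm X')\,\dd\nu
\]
and its norm $\|\cdot\|$. We set $\bm F(\nu)=\bm Q/\nu^2+\bm S$.

\begin{proposition}\label{prop:stable}
For every placement,
\begin{equation}\label{eq:parseval}
\cM_b=\frac1{2\pi}\int_{-\infty}^\infty\big[\bm T(\ii\nu)^*\bm F(\nu)\bm T(\ii\nu)\big]_{bb}\,\dd\nu\,,
\end{equation}
and, for fixed $\bm Q$ and $\bm S$, $\cM_b$ is lower semicontinuous in $(\bm m,\bm d)$. A placement is stable if and only if $\cW<\infty$, and positive placements are stable. If $\bm d$ is stable, then $\bm G=\bm D$ is admissible and $\cM_b$ extends smoothly to a neighborhood of $\bm d$ in $\mathbb R^N$.
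\end{proposition}

\begin{IEEEproof}
For $\re s>0$ the Hermitian part of $\bm Z(s)$ is positive definite. The Laplace transforms $\bm Q^{1/2}\bm T\bm e_b/s$ and $\bm S^{1/2}\bm T\bm e_b$ of the signals in \eqref{eq:Mb} are thus strictly proper rational functions without poles in $\re s>0$. If one of them has a pole on the imaginary axis, both sides of \eqref{eq:parseval} are infinite. Otherwise \eqref{eq:parseval} is Parseval's identity. At a given $(\bm m,\bm d)$, the integrand is continuous in these parameters for all but finitely many $\nu$. Fatou's lemma gives lower semicontinuity.

Consider the state matrix of \eqref{eq:swing} in the $2N-1$ variables $(\bm{\delta\theta}\bmod\one,\bm\omega)$. A null vector has $\bm\omega=c\one$ and $c\,\bm d+\bm L\bm{\delta\theta}=0$. Summing the components gives $c=0$ and then $\bm{\delta\theta}\propto\one$, so zero is not an eigenvalue. A number $s\neq0$ is an eigenvalue exactly when $\bm Z(s)$ is singular. Stability therefore means that $\bm Z(\ii\nu)$ is invertible for all $\nu\ne0$. This holds for positive placements, because the Hermitian part of $\bm Z(\ii\nu)$ is $\bm D$.

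In the stable case $\bm T$ has no pole in $\re s\ge0$. The time derivative $(\bm\omega\bmod\one,\dot{\bm\omega})$ of the state solves the homogeneous equation with initial value $\pm(0,\bm M^{-1}\bm e_b)$. All $\cM_b$ are then given by a single nonsingular Lyapunov equation, so they are finite and smooth near $\bm d$.

In the unstable case $\bm T$ has a pole at some $\ii\nu_0\ne0$. Let $\bm z$ be a nonzero column of its leading Laurent coefficient, say column $b$. Then $\bm Z(\ii\nu_0)\bm z=0$. Since $\bm Z(\ii\nu_0)\one=\ii\nu_0\bm m+\bm d\ne0$, the vector $\bm z$ is not a multiple of $\one$. Thus $\bm Q^{1/2}\bm z\neq0$ and $\cM_b=\infty$.
\end{IEEEproof}

\section{Exact identities}\label{sec:identities}

\subsection{Sum rule over fault locations}

We define the positive constant
\begin{equation}\label{eq:K}
K=\tfrac12\tr(\bm Q\bm L^\dagger)+\tfrac12\tr(\bm S\bm M^{-1})\,.
\end{equation}

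\begin{proposition}[Sum rule]\label{prop:sum}
For every admissible $\bm G$, the $\cM_b$ are finite and given by \eqref{eq:parseval}, and
\begin{equation}\label{eq:bode}
\frac1{2\pi}\int_{-\infty}^\infty\tr\Big[\frac{\bm G+\bm G^*}2\;\bm T^*\bm F\bm T\Big]\dd\nu=K\,,
\end{equation}
where $\bm G$ and $\bm T$ are taken at $s=\ii\nu$. In particular, every stable placement satisfies
\begin{equation}\label{eq:sum}
\sum_bd_b\,\cM_b(\bm d)=K\,.
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:T},
\begin{equation}\label{eq:resolvent}
\big[\bm L+s(s\bm M+\bm G)\big]\bm T=s\bm I\,,
\end{equation}
and the same holds with the two factors exchanged. At $s=0$ this gives $\bm L\bm T(0)=\bm T(0)\bm L=0$, so $\bm T(0)$ is a multiple of $\one\one^\top$. Multiplying \eqref{eq:resolvent} by $\bm Q\bm L^\dagger$ and using $\bm Q\bm L^\dagger\bm L=\bm Q$ yields
\[
\bm Q\bm T(s)=s\,\bm Q\bm L^\dagger\big[\bm I-(s\bm M+\bm G)\bm T\big]\,.
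\]
Because $\bm T(0)\bm Q=0$, it follows that
\[
\tr(\bm Q\bm T)=s\tr(\bm Q\bm L^\dagger)+\mathcal O(s^2)\,,\qquad s\to0\,.
\]
As $\bm G$ is bounded, $\bm T=\bm M^{-1}/s+\mathcal O(|s|^{-2})$ for large $s$, uniformly in $\re s\ge0$. Therefore $\bm Q^{1/2}\bm T/s$ and $\bm S^{1/2}\bm T$ belong to the Hardy space $\mathcal H_2$, which gives \eqref{eq:parseval}.

Let $f(s)=\tr[(\bm S-\bm Q/s^2)\bm T(s)]$. By the two expansions,
\[
f(s)+\frac{\tr(\bm Q\bm L^\dagger)}{s}-\frac{2K}{s+1}
\]
is holomorphic on $\re s\ge0$ and is $\mathcal O(|s|^{-2})$ at infinity. Its integral along the imaginary axis vanishes by Cauchy's theorem. Taking real parts, $\int\re f(\ii\nu)\,\dd\nu=2\pi K$. On that axis $\re f=\tr[\bm F(\bm T+\bm T^*)]/2$, and
\[
\bm T+\bm T^*=\bm T(\bm Z+\bm Z^*)\bm T^*=\bm T(\bm G+\bm G^*)\bm T^*.
\]
This proves \eqref{eq:bode}. Setting $\bm G=\bm D$ gives \eqref{eq:sum}.
\end{IEEEproof}

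\begin{remark}\label{rem:kernel}
The proof uses $\bm Q\one=0$, but remains valid if $\bm Q$ has a larger kernel.
\end{remark}

\subsection{Comparison of two placements}

For a placement, $\bm T$ is a complex symmetric matrix. Equation \eqref{eq:parseval} can then be written as
\begin{equation}\label{eq:X}
\cM_b=\|\bm X_b\|^2,\qquad \bm X(\nu)=\bm T(\ii\nu)\bm F(\nu)^{1/2},
\end{equation}
where $\bm X_b$ is row $b$ of $\bm X$. This is reciprocity: the response of the whole grid to a fault at $b$ equals the response at $b$ to an excitation $\bm F^{1/2}$ that is the same for all $b$. The impact $\cM_b$ is now measured at the bus where $d_b$ acts, so that an energy balance becomes available.

\begin{proposition}[Monotonicity]\label{prop:mono}
For any two stable placements $\bm d\ne\bm d'$, with responses $\bm X$ and $\bm X'$,
\begin{multline}\label{eq:mono}
\sum_b(d_b-d_b')\big[\cM_b(\bm d)-\cM_b(\bm d')\big]\\
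=-\sum_b(d_b+d_b')\,\|\bm X_b-\bm X_b'\|^2<0\,.
\end{multline}
\end{proposition}

\begin{IEEEproof}
We have $\bm Z(\ii\nu)=\ii\bm H+\bm D$ with the real symmetric matrix $\bm H=\nu\bm M-\bm L/\nu$. From $\bm Z\bm X=\bm Z'\bm X'$ we get $\ii\bm H(\bm X-\bm X')+\bm D\bm X-\bm D'\bm X'=0$. Multiply by $(\bm X-\bm X')^*$ and take the real part of the trace. The term with $\bm H$ drops out at each $\nu$, and integration gives
\begin{equation}\label{eq:balance}
\langle\bm X-\bm X',\,\bm D\bm X-\bm D'\bm X'\rangle=0\,.
\end{equation}
The second argument is half of
\[
(\bm D+\bm D')(\bm X-\bm X')+(\bm D-\bm D')(\bm X+\bm X')\,,
\]
which gives the equality in \eqref{eq:mono}.

Suppose that both sides vanish, and let $\mathcal B=\{b:d_b+d_b'>0\}$. The rows $b\in\mathcal B$ of $(\bm T-\bm T')\bm F^{1/2}$ then vanish on the imaginary axis. Since $\bm F\succeq\bm Q/\nu^2$, so do the same rows of $\bm\Delta(s)=(\bm T-\bm T')\bm Q$. Being rational, they vanish for all $s$. On the other hand,
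\[
\bm Z\bm\Delta=(\bm D'-\bm D)\bm T'\bm Q
\]
has nonzero rows only in $\mathcal B$. Hence $\tr(\bm\Delta^\top\bm Z\bm\Delta)=0$. For real $s>0$, $\bm Z$ is positive definite, so $\bm\Delta=0$ and $(\bm D'-\bm D)\bm T'\bm Q=0$. Multiplying by $s$ and letting $s\to\infty$ gives $(\bm D'-\bm D)\bm M^{-1}\bm Q=0$. All $Q_{bb}$ are positive by Assumption~\ref{ass:weights}, so $\bm d=\bm d'$, a contradiction.
\end{IEEEproof}

\subsection{Prescribed tolerances}

The two identities imply that any list of tolerances on the fault impacts can be met without waste, in exactly one way.

\begin{proposition}\label{prop:tol}
Let $\tau_1,\dots,\tau_N>0$. There is exactly one placement such that
\begin{equation}\label{eq:tight}
\cM_b\le\tau_b\ \text{ for all }b\,,\qquad \cM_b=\tau_b\ \text{ if }d_b>0\,.
\end{equation}
It has $\sum_b\tau_bd_b=K$. Every other placement with $\cM_b\le\tau_b$ for all $b$ has $\sum_b\tau_bd_b>K$.
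\end{proposition}

\begin{IEEEproof}
A placement with $\cM_b\le\tau_b$ for all $b$ is stable. By \eqref{eq:sum} it has $\sum_b\tau_bd_b\ge K$, with equality if and only if \eqref{eq:tight} holds.

For existence, fix $\mu>0$ and consider the nonempty compact convex set defined by $\sum_b\tau_bd_b=K$ and $\tau_bd_b\ge K\mu/(K+N\mu)$ for all $b$. The map
\begin{equation}\label{eq:brouwer}
d_b\ \mapsto\ \frac K{\tau_b}\;\frac{d_b\cM_b(\bm d)+\mu}{\sum_i[d_i\cM_i(\bm d)+\mu]}
\end{equation}
is continuous on this set. It sends the set into itself because $\sum_id_i\cM_i\le K$. By Brouwer's theorem it has a fixed point, at which
\begin{equation}\label{eq:approx}
\cM_b<\tau_b(1+N\mu/K)\quad\text{for all }b\,.
\end{equation}
Take an accumulation point of these fixed points as $\mu\to0$. It satisfies $\sum_b\tau_bd_b=K$ and, by lower semicontinuity, $\cM_b\le\tau_b$. Hence it satisfies \eqref{eq:tight}.

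If $\bm d$ and $\bm d'$ both satisfy \eqref{eq:tight}, the left side of \eqref{eq:mono} equals
\[
\sum_bd_b\big[\tau_b-\cM_b(\bm d')\big]+\sum_bd_b'\big[\tau_b-\cM_b(\bm d)\big]\ge0\,.
\]
Proposition~\ref{prop:mono} then forces $\bm d=\bm d'$.
\end{IEEEproof}

\section{Optimal placement of inertia and primary control}\label{sec:optimal}

Let $\Sigma_\cD$ be the set of placements with total $\sum_id_i=\cD>0$. We first keep the inertia fixed.

\begin{theorem}[Primary control]\label{thm:control}
Under Assumptions~\ref{ass:grid} and~\ref{ass:weights},
\begin{equation}\label{eq:main}
\min_{\bm d\in\Sigma_\cD}\ \max_b\ \cM_b=\frac K\cD=\frac{\tr(\bm Q\bm L^\dagger)+\tr(\bm S\bm M^{-1})}{2\,\cD}\,.
\end{equation}
Moreover:
\begin{enumerate}
\item The minimizer $\bm d^\star$ is unique and stable, and $\cM_b(\bm d^\star)=K/\cD$ at every bus with $d_b^\star>0$.
\item No other stable placement is a local minimum of $\cW$ on $\Sigma_\cD$.
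\item Every admissible controller with total peak gain $\sum_{i,j}\sup_\nu|G_{ij}(\ii\nu)|\le\cD$ has $\cW\ge K/\cD$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Unstable placements have $\cW=\infty$, and stable ones have $\cD\,\cW\ge K$ by \eqref{eq:sum}. Proposition~\ref{prop:tol} with $\tau_b\equiv K/\cD$ gives \eqref{eq:main} and 1).

For 2), let $\bm d\in\Sigma_\cD$ be stable with $\delta\equiv\cD\,\cW(\bm d)-K>0$. Let $\bm J$ be the matrix $J_{bi}=\partial\cM_b/\partial d_i$ at $\bm d$. Expanding \eqref{eq:mono} and differentiating \eqref{eq:sum} gives, for all $\bm h\in\mathbb R^N$,
\[
\bm h^\top\bm J\bm h\le0\,,\qquad \bm d^\top\bm J\bm h=-\sum_bh_b\cM_b\,.
\]
These relations hold at positive placements, and by continuity at all stable ones. Let $\Sigma'$ consist of the $\bm y\in\Sigma_\cD$ supported on the buses where $\cM_b(\bm d)=\cW(\bm d)$. For $\bm y\in\Sigma'$ and $\bm h=\bm y-\bm d$,
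\[
\bm y^\top\bm J(\bm y-\bm d)=\bm h^\top\bm J\bm h+\bm d^\top\bm J\bm h\le-\delta\,.
\]
Thus $\max_{\bm y\in\Sigma'}\min_{\bm z\in\Sigma_\cD}\bm y^\top\bm J(\bm z-\bm d)\le-\delta$. By von Neumann's minimax theorem, a single $\bm z\in\Sigma_\cD$ satisfies $\bm y^\top\bm J(\bm z-\bm d)\le-\delta$ for all $\bm y\in\Sigma'$. All the largest $\cM_b$ therefore have negative derivative in the direction $\bm z-\bm d$, and $\bm d$ is not a local minimum.

For 3), put $\bar G_{ij}=\sup_\nu|G_{ij}(\ii\nu)|$ and $c_i=\sum_j(\bar G_{ij}+\bar G_{ji})/2$. From $2|z_iz_j|\le|z_i|^2+|z_j|^2$ we get $(\bm G+\bm G^*)/2\preceq\diag(\bm c)$. Since $\bm T^*\bm F\bm T\succeq0$, \eqref{eq:bode} gives $K\le\sum_bc_b\cM_b\le\cD\,\cW$.
\end{IEEEproof}

The budget in 3) bounds the gain at all frequencies. A bound on the steady-state gain alone is not covered.

\begin{remark}[Size of the improvement]\label{rem:gain}
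By \eqref{eq:sum}, $K/\cD$ is the mean of the $\cM_b$ under uniform primary control. The best placement thus makes the \emph{worst} fault exactly as severe as the \emph{average} fault is under uniform control. For the measure \eqref{eq:QM},
\begin{equation}\label{eq:Kres}
K=\frac1{2\,\cI}\sum_{i<j}m_im_j\Omega_{ij}\,,
\end{equation}
where $\Omega_{ij}=(\bm e_i-\bm e_j)^\top\bm L^\dagger(\bm e_i-\bm e_j)$ is the resistance distance. With homogeneous inertia and $\gamma=\cD/\cI$, the optimum is the Kirchhoff index $\sum_{i<j}\Omega_{ij}$ divided by $2\gamma N^2$. Uniform control gives $\cM_b=L^\dagger_{bb}/(2\gamma)$~\cite{pj}, and so misses the optimum by the factor $N\max_bL^\dagger_{bb}/\tr\bm L^\dagger$.
\end{remark}

\begin{remark}[Unequal faults]
Let the fault at bus $b$ have size $\delta P_b>0$. Proposition~\ref{prop:tol} with $\tau_b=K/(\cD\,\delta P_b^2)$ shows that the minimum of $\max_b\delta P_b^2\cM_b$ under the weighted budget $\sum_bd_b/\delta P_b^2=\cD$ is again $K/\cD$, with a unique minimizer. We have no exact result for unequal faults with an unweighted budget.
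\end{remark}

Equation \eqref{eq:main} eliminates $\bm d$ from the combined problem, and what remains is convex.

\begin{theorem}[Inertia and primary control]\label{thm:joint}
Under Assumptions~\ref{ass:grid} and~\ref{ass:weights}, let $\bm Q$ and $\bm S=\diag(\{\sigma_i\})$ be independent of $\bm m$. Minimize $\cW$ over $\bm d\in\Sigma_\cD$ and over all $m_i>0$ with fixed total $\cI$.
\begin{enumerate}
\item If $\bm S=0$, then $(\bm m,\bm d^\star(\bm m))$ is optimal for every $\bm m$.
\item If all $\sigma_i>0$, the unique optimum is
\begin{equation}\label{eq:mopt}
m_i=\cI\,\frac{\sqrt{\sigma_i}}{\sum_j\sqrt{\sigma_j}}\,,\qquad\bm d=\bm d^\star(\bm m)\,,
\end{equation}
with
\[
\cW=\frac1{2\,\cD}\Big[\tr(\bm Q\bm L^\dagger)+\frac{(\sum_i\sqrt{\sigma_i})^2}{\cI}\Big].
\]
There is no other stable local minimum. For uniform $\sigma_i$, the optimal inertia is homogeneous on every network.
\end{enumerate}
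\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:control} it remains to minimize $\sum_i\sigma_i/m_i$. This gives 1). In case 2) this function is strictly convex, and the Cauchy--Schwarz inequality gives \eqref{eq:mopt} and the value of $\cW$.

The map $\bm m\mapsto\bm d^\star(\bm m)$ is continuous. Indeed, if $\bm m_n\to\bm m$, any accumulation point $\bm d$ of $\bm d^\star(\bm m_n)$ has $\cW(\bm m,\bm d)\le K(\bm m)/\cD$ by lower semicontinuity, and so equals $\bm d^\star(\bm m)$. Now let $(\bm m,\bm d)$ be a stable local minimum. By Theorem~\ref{thm:control}, $\bm d=\bm d^\star(\bm m)$. By continuity, $\bm m$ is a local minimum of the strictly convex function $K(\bm m)$, and hence is given by \eqref{eq:mopt}.
\end{IEEEproof}

\begin{remark}
The reduced cost $\sum_i\sigma_i/m_i$ was obtained in \cite[Theorem~4]{poolla} under the hypothesis that disturbance strengths are proportional to damping. Here no such hypothesis is made: at the optimum, $\eta_b=d_b^\star/\cD$ is automatically a worst fault distribution. It is essential in Theorem~\ref{thm:joint} that the weights are fixed. If $\bm Q$ follows $\bm m$ as in \eqref{eq:QM}, then \eqref{eq:Kres} tends to zero as the inertia concentrates on one bus, because $\bm Q$ itself tends to zero.
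\end{remark}

We next compute $\bm d^\star$. As in~\cite{pj}, the algorithm uses the susceptibilities $J_{bi}=\partial\cM_b/\partial d_i$, but it evaluates them anew at each inhomogeneous iterate.

\begin{theorem}[Algorithm]\label{thm:algo}
Under Assumptions~\ref{ass:grid} and~\ref{ass:weights}, let $0<\epsilon\le1$ and proceed as follows, in exact arithmetic.
\begin{enumerate}
\item Set $d_b=\cD/N$ for all $b$, and $t=1/(10K)$.
\item If $\cW(\bm d)\le(1+\epsilon)K/\cD$, stop.
\item Solve for $\bm h\in\mathbb R^N$ and $\zeta\in\mathbb R$ the linear equations $\sum_bh_b=0$ and
\begin{equation}\label{eq:newton}
\frac{h_b}{d_b^2}-t\sum_iJ_{bi}h_i+\zeta=t\cM_b+\frac1{d_b}\,,\quad\forall b\,.
\end{equation}
\item Replace $\bm d$ by $\bm d+\bm h$, and $t$ by the smaller of $t+t/(20\sqrt N)$ and $N/(\epsilon K)$. Go to step 2.
\end{enumerate}
Step 3 always has a unique solution, all iterates are positive placements in $\Sigma_\cD$, and the algorithm stops after at most $22\sqrt N\ln(10N/\epsilon)$ iterations.
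\end{theorem}

The proof is given in the Appendix. Each iteration requires $N+1$ Lyapunov equations of size $2N-1$: one for all the $\cM_b$, and its derivatives with respect to the $d_i$. The iteration bound involves no spectral gap, damping ratio or measure of heterogeneity.

We now ask where $\bm d^\star$ lies. Let $\bm u_\alpha$ be orthonormal eigenvectors of $\bm M^{-1/2}\bm L\bm M^{-1/2}$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $\alpha>1$ define
\begin{gather*}
\gamma_\alpha(\bm d)=\sum_i\frac{d_i}{m_i}u_{\alpha i}^2\,,\qquad
w_\alpha=\frac{\lambda_\alpha^{-1}}{\sum_{\beta>1}\lambda_\beta^{-1}}\,,\\
\chi_\alpha=\frac1\cI\Big(\sum_i\sqrt{m_i}\,|u_{\alpha i}|\Big)^2 .
\end{gather*}
Here $\gamma_\alpha$ is the damping ratio averaged over mode $\alpha$, and the weight $w_\alpha$ is largest for the slowest modes. The participation ratio $\chi_\alpha\in(0,1]$ is at most the fraction of the total inertia located on the support of the mode.

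\begin{theorem}[Slow modes]\label{thm:slow}
Under Assumption~\ref{ass:grid}, take the measure \eqref{eq:QM} and let $\gamma=\cD/\cI$.
\begin{enumerate}
\item For every $\cD>0$ and every $\alpha>1$,
\begin{equation}\label{eq:share}
\gamma_\alpha(\bm d^\star)\ge\gamma\,w_\alpha/\chi_\alpha\,.
\end{equation}
\item If the $\lambda_\alpha$ are distinct, every accumulation point of $\bm d^\star/\cD$ as $\cD\to0$ maximizes the concave function
\begin{equation}\label{eq:EG}
\Psi(\bm p)=\sum_{\alpha>1}\lambda_\alpha^{-1}\ln\gamma_\alpha(\bm p)
\end{equation}
over the probability vectors $\bm p\in\Sigma_1$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. By \eqref{eq:share}, a mode that is slow and localized enough for $w_\alpha>\chi_\alpha$ gets more than average damping, at every budget. Maximizing \eqref{eq:EG} is an Eisenberg--Gale program~\cite{eg}: a small budget is shared among the modes in a proportionally fair way, with weights $1/\lambda_\alpha$.

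Finally, some primary control usually cannot be moved, and some acts through turbines. The optimal value is then still determined up to an explicit factor.

\begin{proposition}[Existing control]\label{prop:legacy}
Let each bus carry a fixed, stable and proper real-rational controller $g_i(s)$ with $0\le\re g_i(\ii\nu)\le c_i$ for all $\nu$, and let $\cD_0=\sum_ic_i$. For $\bm G=\diag(\{g_i\})+\bm D$,
\[
\frac K{\cD+\cD_0}\le\inf_{\bm d}\cW\le\frac K\cD\,,
\]
where the infimum is over the positive placements in $\Sigma_\cD$.
\end{proposition}

This applies, with $c_i=g_i(0)$, to any sum of fixed damping and first-order turbine governors.

\begin{IEEEproof}
By the minimum principle, $\re g_i\ge0$ for $\re s\ge0$. For such $s\ne0$ the Hermitian part of $\bm Z(s)$ is therefore at least $\bm D$. The rational matrix $\bm T$ is thus bounded there, and $\bm G$ is admissible. The $\cM_b$ are continuous in $\bm d$, by \eqref{eq:parseval} and $\bm T'=\bm T[\bm I+(\bm D'-\bm D)\bm T]^{-1}$. Equation \eqref{eq:bode} gives
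\[
\sum_bd_b\cM_b\le K\le\sum_b(d_b+c_b)\cM_b\,.
\]
The second inequality yields the lower bound. The first one and continuity are all that was used to obtain \eqref{eq:approx} from \eqref{eq:brouwer}. Taking $\tau_b\equiv K/\cD$ and $\mu\to0$ yields the upper bound.
\end{IEEEproof}

\section{A two-area grid}\label{sec:example}

Take two buses joined by a line of effective susceptance $k$, with $\bm\omega^\top\bm Q\bm\omega=(\omega_1-\omega_2)^2$ and $\bm S=0$. Then $K=1/(2k)$. After a fault at bus 1, the Laplace transform of $\omega_1-\omega_2$ is $\pm z_2/[sz_1z_2+k(z_1+z_2)]$ with $z_i=m_is+d_i$. Integration gives
\begin{equation}\label{eq:two}
\cM_1=\frac1{2k\cD}\;\frac{k\cD m_2^2+\kappa\,d_2^2}{\kappa\,d_1d_2+k(m_1^2d_2+m_2^2d_1)}\,,
\end{equation}
where $\kappa=m_1d_2+m_2d_1$. Exchanging indices gives $\cM_2$, and \eqref{eq:sum} is readily checked.

Let $m_1<m_2$. If $m_2\cD^2\le k(m_2^2-m_1^2)$, then $\bm d^\star=(\cD,0)$. Otherwise $\bm d^\star$ is determined by
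\[
(d_1-d_2)\,\kappa=k(m_2^2-m_1^2)\,,\qquad d_1+d_2=\cD\,.
\]
In both cases the lighter area receives more primary control. The uniform damping ratio $d_i\propto m_i$, often assumed for tractability, does the opposite. It gives $\cW=(m_2/m_1)K/\cD$, which is arbitrarily far from optimal when the inertias differ strongly. For $m_1=m_2$ the optimum is uniform and \eqref{eq:share} is an equality.

The example also shows that $\cW$ is not a convex function of $\bm d$. For $m_1=m_2=k=1$ and $d_2\ge d_1$,
\[
\cW=\frac{1+d_2^2}{2(d_1+d_2)(1+d_1d_2)}\,.
\]
The closed set $\{\bm d:\cW\le1\}$ contains the point $(0,1)$ and the ray $d_1=1/2$, $d_2\ge1/2$. If it were convex it would contain $(0,2)$, where $\cW=5/4$.

\section{Conclusion}\label{sec:conclusion}

For linearized lossless grids with equal fault sizes and freely assignable resources, the worst-case placement problem has an exact solution. Its value is given by \eqref{eq:main}, the optimal primary control is unique and efficiently computable, and local droop control is optimal among all admissible controllers of the same total peak gain. Both conclusions of~\cite{pj} have nonperturbative counterparts for this criterion. Homogeneous inertia is globally optimal under fixed weights with a uniform RoCoF penalty. For the inertia-weighted measure, each mode is guaranteed a damping proportional to its weight $1/\lambda_\alpha$ divided by its participation ratio. Exact results with capacity limits at individual buses, with unequal faults under an unweighted budget, or with line losses remain open.

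\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:algo}]
We follow the short-step scheme of~\cite{nn} and derive the required estimates directly. They hold with absolute constants because the matrix $\bm R$ below is a normal contraction.

\emph{1) Local norm.} Fix a positive $\bm d\in\Sigma_\cD$ and $t>0$. With $\bm X$ from \eqref{eq:X} and $\bm H=\nu\bm M-\bm L/\nu$, let $\bm Y=\bm D^{1/2}\bm X$ and
\[
\bm R=\bm D^{1/2}\bm T(\ii\nu)\bm D^{1/2}=\big(\bm I+\ii\bm D^{-1/2}\bm H\bm D^{-1/2}\big)^{-1}.
\]
By \eqref{eq:sum}, $\|\bm Y\|^2=K$. At each $\nu$, $\bm R$ is normal, has norm at most one, and satisfies $\bm R+\bm R^*=2\bm R^*\bm R$. Hence, for all square-integrable $\bm V$,
\begin{equation}\label{eq:normal}
\langle\bm R\bm V,\bm V\rangle=\|\bm R\bm V\|^2=\|\bm R^*\bm V\|^2\le\|\bm V\|^2 .
\end{equation}
For $\bm a,\bm c\in\mathbb R^N$ write $\bm A=\diag(\bm a)$ and $\bm C=\diag(\bm c)$, and define
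\begin{align*}
\ell(\bm c)&=\sum_bc_b(t\,d_b\cM_b+1)=t\langle\bm Y,\bm C\bm Y\rangle+\sum_bc_b\,,\\
B(\bm a,\bm c)&=\bm a^\top\bm c+2t\langle\bm R\bm A\bm Y,\bm C\bm Y\rangle\,,\\
|\bm c|_{\bm d}^2&=B(\bm c,\bm c)=\bm c^\top\bm c+2t\|\bm R\bm C\bm Y\|^2 .
\end{align*}
The norm $|\cdot|_{\bm d}$ dominates the Euclidean norm. We measure the residual by
\[
\rho(\bm d,t)=\max\big\{\ell(\bm c):\ \bm c\perp\bm d\,,\ |\bm c|_{\bm d}\le1\big\}\,.
\]

Let $d_b^+=d_b(1+a_b)$ with all $|a_b|<1$, and mark quantities at $\bm d^+$ with a superscript $+$. Then
\begin{equation}\label{eq:Rplus}
\bm D^{1/2}\bm T^+\bm D^{1/2}=(\bm I+\bm R\bm A)^{-1}\bm R\,.
\end{equation}
Consequently $\bm D^{1/2}\bm X^+=(\bm I+\bm R\bm A)^{-1}\bm Y\equiv\bm Y+\bm E$, where
\begin{equation}\label{eq:E}
\bm E=-\bm R\bm A\bm Y-\bm R\bm A\bm E\,,
\end{equation}
and
\begin{equation}\label{eq:Mplus}
\sum_bc_bd_b\cM_b^+=\langle\bm Y+\bm E,\bm C(\bm Y+\bm E)\rangle\,.
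\end{equation}
The term of first order in $\bm a$ gives
\[
\sum_{b,i}c_bd_bJ_{bi}d_ia_i=-2\langle\bm R\bm A\bm Y,\bm C\bm Y\rangle\,.
\]
With $h_b=d_ba_b$, step 3 is therefore equivalent to
\begin{equation}\label{eq:weak}
\bm a\perp\bm d\,,\qquad B(\bm a,\bm c)=\ell(\bm c)\quad\text{for all }\bm c\perp\bm d\,.
\end{equation}
Since $B$ is positive definite, this has a unique solution. Taking $\bm c=\bm a$ gives $|\bm a|_{\bm d}\le\rho$.

\emph{2) Effect of a Newton step.} We claim that if $\rho=\rho(\bm d,t)\le1/10$, then $\bm d^+$ is positive and
\begin{equation}\label{eq:quad}
\rho(\bm d^+,t)\le4\rho^2 .
\end{equation}
Positivity follows from $|a_b|\le\rho$. By \eqref{eq:E},
\begin{equation}\label{eq:Ebound}
\sqrt{2t}\,\|\bm E\|\le\rho/(1-\rho)\,.
\end{equation}
Set $c_b^+=c_b/(1+a_b)$, so that $\bm c^+\perp\bm d^+$ exactly when $\bm c\perp\bm d$. For such $\bm c$, equations \eqref{eq:E}--\eqref{eq:weak} give
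\begin{align*}
\ell^+(\bm c^+)&=t\langle\bm Y+\bm E,\bm C(\bm Y+\bm E)\rangle+\sum_b\frac{c_b}{1+a_b}\\
&=-2t\langle\bm A\bm E,\bm R^*\bm C\bm Y\rangle+t\langle\bm E,\bm C\bm E\rangle+\sum_b\frac{c_ba_b^2}{1+a_b}.
\end{align*}
By \eqref{eq:normal}, $\sqrt{2t}\,\|\bm R^*\bm C\bm Y\|\le|\bm c|_{\bm d}$. Bounding the three terms in turn with \eqref{eq:Ebound},
\begin{align}
|\ell^+(\bm c^+)|&\le\Big[\frac{\rho^2}{1-\rho}+\frac{\rho^2}{2(1-\rho)^2}+\frac{\rho^2}{1-\rho}\Big]|\bm c|_{\bm d}\nonumber\\
&\le3\rho^2|\bm c|_{\bm d}\,.\label{eq:res}
\end{align}
It remains to compare the norms at $\bm d$ and $\bm d^+$. By \eqref{eq:Rplus},
\[
\bm R^+\bm C^+\bm Y^+=(\bm I+\bm A)^{1/2}(\bm I+\bm R\bm A)^{-1}\bm R\bm C(\bm Y+\bm E)\,,
\]
so that
\[
\bm R\bm C\bm Y=(\bm I+\bm R\bm A)(\bm I+\bm A)^{-1/2}\bm R^+\bm C^+\bm Y^+-\bm R\bm C\bm E\,.
\]
Also $\bm c=(\bm I+\bm A)\bm c^+$. The triangle inequality for the pair $(\bm c,\sqrt{2t}\,\bm R\bm C\bm Y)$ gives
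\[
|\bm c|_{\bm d}\le\frac{1+\rho}{\sqrt{1-\rho}}\,|\bm c^+|_{\bm d^+}+\frac\rho{1-\rho}\,|\bm c|_{\bm d}\,.
\]
For $\rho\le1/10$ this implies $|\bm c|_{\bm d}\le\frac43|\bm c^+|_{\bm d^+}$. With \eqref{eq:res}, this proves \eqref{eq:quad}.

\emph{3) Effect of increasing $t$.} Replacing $t$ by $(1+\vartheta)t$ with $\vartheta\ge0$ changes $\ell(\bm c)$ into $(1+\vartheta)\ell(\bm c)-\vartheta\sum_bc_b$, and does not decrease $|\bm c|_{\bm d}$. Thus
\begin{equation}\label{eq:tstep}
\rho(\bm d,(1+\vartheta)t)\le(1+\vartheta)\rho(\bm d,t)+\vartheta\sqrt N\,.
\end{equation}
At the uniform starting point, $\bm c\perp\bm d$ means $\sum_bc_b=0$, so $\rho\le tK=1/10$. By \eqref{eq:quad}, a Newton step brings $\rho\le1/10$ down to $\rho\le1/25$. By \eqref{eq:tstep} with $\vartheta\le1/(20\sqrt N)$, the update of $t$ then leaves $\rho\le1.05/25+1/20<1/10$. Hence $\rho\le1/10$ at the start of every iteration.

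\emph{4) Termination.} Let $\Lambda=\ln(10N/\epsilon)$. The final value $t=N/(\epsilon K)$ is reached after at most $(20\sqrt N+1)\Lambda+1$ iterations. Each further iteration multiplies $\rho$ by at most $2/5<e^{-1/2}$. After $\lceil\ln(N/\epsilon)\rceil\le\Lambda-1$ of them, $\rho\le\sqrt{\epsilon/(3N)}$.

For any bus $b$, take $\bm c=\bm e_b-(d_b/\cD)\one$. Then $\bm c\perp\bm d$ and all $|c_i|\le1$, so $|\bm c|_{\bm d}^2\le N+2tK\le3N/\epsilon$. Therefore
\[
t\,d_b\cM_b+1-\frac{d_b}\cD(tK+N)=\ell(\bm c)\le\rho\,|\bm c|_{\bm d}\le1\,.
\]
This gives $\cM_b\le(K+N/t)/\cD=(1+\epsilon)K/\cD$, and the algorithm stops. The number of iterations is at most $(20\sqrt N+2)\Lambda\le22\sqrt N\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slow}]
Let $\bm\phi_\alpha=\bm M^{-1/2}\bm u_\alpha$ and $\bm q_\alpha=\bm M\bm\phi_\alpha$. For $\alpha>1$ we have $\bm L\bm\phi_\alpha=\lambda_\alpha\bm q_\alpha$, hence $\bm q_\alpha\perp\one$ and $\bm q_\alpha^\top\bm L^\dagger\bm q_\alpha=1/\lambda_\alpha$. The weight \eqref{eq:QM} is $\bm Q=\sum_{\alpha>1}\bm q_\alpha\bm q_\alpha^\top$, so $2K=\sum_{\alpha>1}\lambda_\alpha^{-1}$. Moreover $\gamma_\alpha(\bm d)=\bm\phi_\alpha^\top\bm D\bm\phi_\alpha$.

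1) Take $\bm d=\bm d^\star$. We have $\gamma_\alpha>0$, since otherwise $\bm Z(\ii\sqrt{\lambda_\alpha})\bm\phi_\alpha=0$ and $\bm d^\star$ would be unstable. We compare $\bm D$ with the proportional placement $\bm D'=\gamma_\alpha\bm M$. Let
\[
\bm x=\bm T(\ii\nu)\bm q_\alpha/\nu\,,\qquad\bm x'=\bm T'(\ii\nu)\bm q_\alpha/\nu=\xi(\nu)\,\bm\phi_\alpha\,,
\]
where $\xi=1/[\gamma_\alpha\nu+\ii(\nu^2-\lambda_\alpha)]$. Because $\bm q_\alpha\bm q_\alpha^\top\preceq\bm Q$ and $\bm T$ is symmetric,
\begin{equation}\label{eq:xb}
\|x_b\|^2\le\cM_b(\bm d^\star)\le K/\cD\,.
\end{equation}
By Remark~\ref{rem:kernel}, the sum rule applies with the weight $\bm q_\alpha\bm q_\alpha^\top$. It gives
\[
\langle\bm x,\bm D\bm x\rangle=\langle\bm x',\bm D'\bm x'\rangle=1/(2\lambda_\alpha)\,.
\]
By the choice of $\bm D'$,
\[
\langle\bm x',\bm D\bm x'\rangle=\gamma_\alpha\|\xi\|^2=\langle\bm x',\bm D'\bm x'\rangle\,.
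\]
The Cauchy--Schwarz inequality now gives $\langle\bm x',\bm D\bm x\rangle\le1/(2\lambda_\alpha)$. Since $\bm Z\bm x=\bm Z'\bm x'$, the balance \eqref{eq:balance} holds for $\bm x$ and $\bm x'$. It reads
\[
\langle\bm x,\bm D'\bm x'\rangle=\frac1{\lambda_\alpha}-\langle\bm x',\bm D\bm x\rangle\ge\frac1{2\lambda_\alpha}\,.
\]
On the other hand, by \eqref{eq:xb},
\[
\langle\bm x,\bm D'\bm x'\rangle\le\gamma_\alpha\|\xi\|\sum_b|q_{\alpha b}|\,\|x_b\|
\le\sqrt{\frac{\gamma_\alpha}{2\lambda_\alpha}}\sqrt{\frac{\cI\chi_\alpha K}{\cD}}\,.
\]
Combining the two bounds gives $\gamma_\alpha\ge\cD/(2\lambda_\alpha K\cI\chi_\alpha)$, which is \eqref{eq:share}.

2) Let $\bm d^\star/\cD\to\bm p$ along a sequence $\cD\to0$. By \eqref{eq:share}, $\gamma_\alpha(\bm p)\ge w_\alpha/(\cI\chi_\alpha)>0$. Fix $\alpha>1$ and $y\in\mathbb R$, and put $\nu=\sqrt{\lambda_\alpha}+\cD y$. Consider the matrix with entries $\bm\phi_\beta^\top\bm Z(\ii\nu)\bm\phi_{\beta'}$. Its $(\alpha,\alpha)$ entry is $\cD[\gamma_\alpha(\bm p)+2\ii y+o(1)]$. Its other diagonal entries have nonzero limits, because the eigenvalues are distinct, and its off-diagonal entries are $\mathcal O(\cD)$. Block inversion gives
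\[
\cD\,\bm T(\ii\nu)\ \to\ \frac{\bm\phi_\alpha\bm\phi_\alpha^\top}{\gamma_\alpha(\bm p)+2\ii y}\,.
\]
The integrand in \eqref{eq:parseval} is even and nonnegative. Restrict it to fixed disjoint intervals around the points $\pm\sqrt{\lambda_\alpha}$, change variables to $y$, and apply Fatou's lemma. With $\bm\phi_\alpha^\top\bm Q\bm\phi_\alpha=1$ and $\cD\cM_b(\bm d^\star)\le K$, we obtain
\begin{align*}
K&\ge\sum_{\alpha>1}\frac{\phi_{\alpha b}^2}{\pi\lambda_\alpha}\int_{-\infty}^\infty\frac{\dd y}{\gamma_\alpha(\bm p)^2+4y^2}\\
&=\sum_{\alpha>1}\frac{\phi_{\alpha b}^2}{2\lambda_\alpha\gamma_\alpha(\bm p)}=\frac12\frac{\partial\Psi}{\partial p_b}
\end{align*}
for every $b$. Also $\sum_bp_b\,\partial\Psi/\partial p_b=\sum_{\alpha>1}\lambda_\alpha^{-1}=2K$. Hence $\nabla\Psi(\bm p)^\top(\bm p'-\bm p)\le0$ for all $\bm p'\in\Sigma_1$. Since $\Psi$ is concave, $\bm p$ is a maximizer.
\end{IEEEproof}

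\end{document}
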